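\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\jet}{\mathsf{j}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Randomized Optimal Control under Knightian Covariance Uncertainty: Partial Regularity, Gibbs Feedback and an Exploration Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} We study entropy-regularized control of a $d$-dimensional diffusion whose noise covariance is only known to lie in a compact convex set. The action enters both the drift and the diffusion. We assume bounded coefficients that are Lipschitz in the state, uniform ellipticity, and an action set of finite volume. First, we prove that the robust value function solves a nonconvex Hamilton-Jacobi-Bellman (HJB) equation and is $C^{2,\alpha}$ outside a closed set of Hausdorff dimension less than $d$. Next, we show that the resulting Gibbs feedback is the limit of every maximizing sequence of feedbacks, and that it is optimal whenever the singular set is empty. This set is empty if only the scale of the covariance is uncertain. For an arbitrary covariance set, it is empty once the exploration weight $\lambda$ and the discount rate $\rho$ make $\lambda\min\{\rho,\sqrt\rho\}$ large. Finally, for $d\ge4$ and $\rho\ge1$, examples show that this threshold is sharp up to a constant factor.

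\section{Introduction}

Reinforcement learning (RL) in continuous time models exploration by letting the agent choose a probability density over actions and rewarding its entropy. Wang et al. \cite{WZZ} introduced this formulation and derived the Gibbs form of the optimal policy. Tang et al. \cite{TZZ} proved that the associated HJB equation has a classical solution in the uniformly elliptic case, and Reisinger and Zhang \cite{RZ} obtained regular feedbacks for finite action sets. Both results use the convexity of the equation in the Hessian.

An agent who distrusts the law of the noise faces Knightian uncertainty. Exploratory problems of this kind have been studied for optimal stopping \cite{YWP} and for parametric families of models \cite{HW}, and entropy-regularized zero-sum games are treated in \cite{HJLX}. Li, Fei and Fei \cite{LFF} brought in volatility uncertainty through Peng's $G$-expectation \cite{Peng}. Their Theorem 1 concerns a scalar state and a scalar noise. It takes a solution of the HJB equation as given and shows that the Hamiltonian is maximized by a Gibbs density built from its first two derivatives. Existence of that solution and optimality of the density are addressed there only in the linear-quadratic (LQ) case.

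We extend that theorem to nonlinear models with any number of states and any compact convex set of positive definite covariances. Three difficulties arise.
\begin{enumerate}
\item The worst covariance depends on the whole action density, so the maximization becomes a saddle problem.
\item The equation is then neither convex nor concave in the Hessian. The Evans--Krylov theorem does not apply, and the second derivatives in the Gibbs formula may not exist.
\item Without these derivatives, It\^o's formula cannot be applied to the value function.
\end{enumerate}
For bounded, state-Lipschitz, uniformly elliptic coefficients and an action set of finite volume, we obtain the following results.
\begin{itemize}
\item The value function is $C^{2,\alpha}$ outside a closed set $S$ of dimension at most $d-\varepsilon$, where $\varepsilon>0$ does not depend on the exploration weight. Every maximizing sequence of feedbacks converges locally in measure to the Gibbs feedback, and this feedback is optimal if $S=\emptyset$ (Theorem \ref{thm}).
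\item If only the scale of the covariance is uncertain, as in \cite{LFF}, then $S=\emptyset$ in every dimension (Proposition \ref{prop:scalar}).
\item For any covariance set, $S=\emptyset$ when $\lambda\min\{\rho,\sqrt\rho\}\ge C_*$. For $d\ge4$ there is a model in which $S\neq\emptyset$ for some reward whenever $\rho\ge1$ and $\lambda\sqrt\rho\le c_*$ (Proposition \ref{prop:threshold}).
\end{itemize}
Our assumptions exclude the unbounded LQ model, so the LQ results of \cite{LFF} are not special cases of ours.

The closest work on regularity is the following. Armstrong et al. \cite{ASS} bounded the dimension of the singular set for $F(D^2v)=0$ with $F\in C^1$, by combining Savin's theorem on flat solutions \cite{Savin} with a $W^{3,\varepsilon}$ estimate. We follow their scheme. Extensions for differentiable operators with Lipschitz data are given in \cite{dPT,dPPR}. Our operator need not be differentiable. Guti\'errez and Huang \cite{GH} recently treated operators that are tangent to convex or concave ones, including infima of smooth operators. After freezing the gradient, their Theorem 1.2 gives a closed singular set of measure zero for our equation. Their dimension bound, Theorem 1.4, is for $F(D^2v)=f(x)$ and does not cover our dependence on the state and the gradient. We handle this dependence by a Bernstein-type argument in the spirit of \cite{Barles}. Our flatness lemma is a version of those in \cite{Savin,GH} with explicit dependence on $\lambda$ and $\rho$.

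The use of sup- and inf-convolutions to build nearly optimal strategies is known from differential games \cite{Swiech}. Our counterexample starts from the nonclassical solutions of \cite{NV,Kim}. Such solutions are known to solve Isaacs equations \cite{NTV}. The new point is to realize them exactly in an equation with a positive entropy weight.

Section II sets up the model, and Section III proves the main theorem. Section IV treats scalar uncertainty and related cases. Section V studies the exploration weight, and Section VI concludes. The longer lemmas are proved in the appendices.

\section{Basic Model}

We write $\Sy^d$ for the symmetric $d\times d$ matrices, with $\langle M,N\rangle=\operatorname{tr}(MN)$ and the associated norm. Open balls are denoted by $\Ba_R(x)$, and Lebesgue measure by $|\cdot|$.

\subsection{Sublinear Expectation}

Let $\Gamma\subset\Sy^n$ be a nonempty compact convex set of positive definite matrices, and put
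\[
\widetilde G[\eta]=\tfrac12\min_{a\in\Gamma}\langle a,\eta\rangle .
\]
Let $B=(B^1,\dots,B^{dn})$ be a canonical process with $\R^n$-valued blocks. Let $\mathfrak P$ be the set of laws under which $B$ is a continuous martingale starting at zero with
\[
d\langle B^i,B^k\rangle_t=\delta_{ik}\,a_t\,dt,\qquad a_t\in\Gamma .
\]
Then $B$ is a $G$-Brownian motion for $\hat{\mathbb E}=\sup_{P\in\mathfrak P}E_P$ \cite{Peng,DNS}. The lower expectation is $\mathcal E=\inf_{P\in\mathfrak P}E_P$.

We use Peng's spaces $M_G^p(0,T)$ and the unique solvability of $G$-equations with Lipschitz coefficients \cite{Peng}. If $\rho>0$ and $\eta$ is a bounded $\Sy^n$-valued process in $M_G^1(0,T)$ for every $T$, then
\begin{equation}\label{eq:G}
\mathcal E\Big[\int_0^\infty e^{-\rho t}\big(\tfrac12\langle a_t,\eta_t\rangle-\widetilde G[\eta_t]\big)dt\Big]=0 .
\end{equation}
Indeed, the integrand is nonnegative. For a step process it vanishes under the law that selects a minimizing $a$ on each step, and step processes approximate $\eta$ uniformly in $P$.

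\subsection{Exploratory Dynamics}

\begin{assumption}\label{ass}
The action set $U\subset\R^m$ is Borel and $0<|U|<\infty$. The functions $b$, $\sigma$, $r$ on $\R^d\times U$ take values in $\R^d$, $\R^{d\times n}$, $\R$. They are Borel, bounded, and Lipschitz in $x$ uniformly in $u$. For some $\kappa\in(0,1]$,
\[
\kappa I\le A(x,u,a):=\tfrac12\sigma(x,u)\,a\,\sigma(x,u)^\top\le\kappa^{-1}I
\qquad\text{for all }x,\ u\text{ and }a\in\Gamma .
\]
\end{assumption}
Let $L\ge1$ bound the suprema and the $x$-Lipschitz constants of $b$, $r$ and $A$. Let $\mathcal P(U)$ be the set of probability densities on $U$.

For $\theta\in\mathcal P(U)$, put $\tilde b(x,\theta)=\int b(x,u)\theta(u)du$. Let $\tilde\sigma_i(x,\theta)$, $1\le i\le dn$, be the columns of the square root of $\int\operatorname{vec}\sigma\,(\operatorname{vec}\sigma)^\top\theta\,du$, each rearranged as a $d\times n$ matrix. Comparing entries gives
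\[
\sum_i\tilde\sigma_i\,a\,\tilde\sigma_i^\top=\int_U\sigma a\sigma^\top\theta\,du\qquad\text{for every }a .
\]
The exploratory state equation is
\begin{equation}\label{eq:sde}
dX_t=\tilde b(X_t,\theta_t)dt+\sum_i\tilde\sigma_i(X_t,\theta_t)dB_t^i,\qquad X_0=x .
\end{equation}
For $d=n=1$ this is equation (6) of \cite{LFF}. The map $T\mapsto(TT^*)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm \cite{AY}. Hence $\tilde\sigma_i$ is a Lipschitz function of $\sigma(x,\cdot)\sqrt\theta\in L^2(U)$.

\subsection{Entropy-Regularized Objective}

Fix $\lambda,\rho>0$. The running reward
\[
g(x,\theta)=\int_U\big(r(x,u)-\lambda\ln\theta(u)\big)\theta(u)du
\]
is bounded above by $L+\lambda\ln|U|$. Let $\mathcal A(x)$ consist of the progressively measurable $\mathcal P(U)$-valued processes for which \eqref{eq:sde} has a solution whose coefficient processes lie in $M^2_G(0,T)$ for every $T$. The value function is
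\begin{equation}\label{eq:V}
V(x)=\sup_{\theta\in\mathcal A(x)}\mathcal E\Big[\int_0^\infty e^{-\rho t}g(X_t,\theta_t)dt\Big].
\end{equation}

A \emph{feedback} is a Borel function $\bt(u;x)$ such that $\bt(x):=\bt(\cdot;x)\in\mathcal P(U)$ for every $x$. We call it \emph{regular} if it lies between two positive constants and is Lipschitz in $x$ uniformly in $u$. A regular feedback makes the closed-loop coefficients Lipschitz, so it generates an element of $\mathcal A(x)$.

For a general feedback, a \emph{weak solution} is an It\^o process $X$ on some filtered probability space, together with a progressively measurable $\Gamma$-valued process $a_t$, such that $X$ has drift $\tilde b(X_t,\bt(X_t))$ and
\[
d\langle X\rangle_t=2\int_U A(X_t,u,a_t)\bt(u;X_t)du\,dt .
\]
The \emph{guaranteed reward} $J(x,\bt)$ is the infimum of $E\int_0^\infty e^{-\rho t}g(X_t,\bt(X_t))dt$ over all weak solutions starting at $x$.

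Call an It\^o process \emph{nondegenerate} if its drift is bounded by $L$ and $\kappa I\le\frac12d\langle X\rangle_t/dt\le\kappa^{-1}I$. For $f\ge0$, let $\cN_x(f)$ be the supremum of $E\int_0^\infty e^{-\rho t}f(X_t)dt$ over such processes starting at $x$. We use four results of Krylov.
\begin{itemize}
\item[(K1)] For each feedback and each Borel map $\ba:\R^d\to\Gamma$, there is a weak solution with $a_t=\ba(X_t)$. If the coefficients of a sequence of such equations converge a.e., then solutions starting at $x$ converge in law, along a subsequence, to a solution of the limit equation. Along it, $E\int_0^\infty e^{-\rho t}f(X_t)dt$ converges to the corresponding limit for every bounded Borel $f$ \cite[Theorem 2.6.1 and its proof]{Kry}.
\item[(K2)] If $f_k\ge0$ are uniformly bounded and tend to zero a.e., then $\cN_x(f_k)\to0$ locally uniformly in $x$ \cite[Sections 2.2--2.3]{Kry}.
\item[(K3)] It\^o's formula holds for a nondegenerate process and a function in $W^{2,d}_{\rm loc}$, up to the exit time from any ball \cite[Theorem 2.10.1]{Kry}.
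\item[(K4)] For $R,\beta>0$ there is $c>0$ such that $E\int_0^\infty e^{-\rho t}\mathbf 1_D(X_t)dt\ge c$ whenever $X$ is nondegenerate, $X_0=x$, and $D\subset\Ba_R(x)$ is Borel with $|D|\ge\beta$. The undiscounted bound up to the exit time from the ball is in \cite[Section 4]{KryLd}. The discounted bound follows because the exit times are uniformly integrable.
\end{itemize}

\section{HJB Equation and Optimal Gibbs Feedback}

For $j=(x,p,M)\in\R^d\times\R^d\times\Sy^d$, define
\begin{gather*}
\Psi(j;u,a)=r(x,u)+b(x,u)\cdot p+\langle A(x,u,a),M\rangle,\\
H(j,a)=\lambda\ln\int_Ue^{\Psi(j;u,a)/\lambda}du,\qquad F(j)=\min_{a\in\Gamma}H(j,a),\qquad \pi_{j,a}=e^{(\Psi(j;\cdot,a)-H(j,a))/\lambda}.
\end{gather*}
With $\KL$ denoting relative entropy, we have the identity
\begin{equation}\label{eq:ell}
\ell(j,\theta,a):=\int_U(\Psi(j;u,a)-\lambda\ln\theta)\theta\,du=H(j,a)-\lambda\KL(\theta\|\pi_{j,a}).
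\end{equation}

\begin{lemma}\label{lem:saddle}
Let $a_j$ minimize $H(j,\cdot)$ over $\Gamma$, and put $\pi_j=\pi_{j,a_j}$. For all $a\in\Gamma$ and $\theta\in\mathcal P(U)$,
\begin{equation}\label{eq:saddle}
\ell(j,\pi_j,a)\ge F(j),\qquad \ell(j,\theta,a_j)=F(j)-\lambda\KL(\theta\|\pi_j).
\end{equation}
Thus $\pi_j$ is the unique maximizer of $\min_a\ell(j,\cdot,a)$, and it does not depend on the choice of $a_j$. Moreover,
\[
\lambda\KL(\pi_{j'}\|\pi_j)\le2\sup_{u,a}|\Psi(j;u,a)-\Psi(j';u,a)| .
\]
\end{lemma}
\begin{proof}
Since $\Psi$ is affine in $a$, the first-order condition at $a_j$ reads $\int(\Psi(j;u,a)-\Psi(j;u,a_j))\pi_j\,du\ge0$. Together with \eqref{eq:ell}, this gives \eqref{eq:saddle}. If $\omega$ denotes the supremum in the last claim, then $\ell(j,\pi_{j'},a_j)\ge F(j')-\omega\ge F(j)-2\omega$. Now apply \eqref{eq:saddle}.
\end{proof}

The HJB equation can therefore be written in two ways:
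\begin{equation}\label{eq:hjb}
\rho v=\max_{\theta\in\mathcal P(U)}\Big\{g(x,\theta)+\tilde b(x,\theta)\cdot Dv+\widetilde G\Big[\int_U\sigma^\top D^2v\,\sigma\,\theta\,du\Big]\Big\}=F(x,Dv,D^2v).
\end{equation}
We write $\jet\phi(x)=(x,D\phi(x),D^2\phi(x))$ and $\cF[\phi]=F(\jet\phi)-\rho\phi$. Let $S$ be the set of points at which $V$ has no second-order Taylor expansion, and put
\[
K_k=\{x:|x|\le k,\ \operatorname{dist}(x,S)\ge1/k\}.
\]

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, the following hold for all $\lambda,\rho>0$.
\begin{enumerate}
\item[(i)] The function $V$ is the unique bounded viscosity solution of \eqref{eq:hjb}. The set $S$ is closed. There are $\alpha,\varepsilon\in(0,1)$, depending only on $d$ and $\kappa$, such that
\[
V\in C^{2,\alpha}_{\rm loc}(\R^d\setminus S),\qquad \dim_{\mathcal H}S\le d-\varepsilon .
\]
For $x\notin S$, the unique maximizer in \eqref{eq:hjb} is
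\begin{equation}\label{eq:gibbs}
\bt^*(u;x)=\frac{\exp\big(\Psi(\jet V(x);u,\ba^*(x))/\lambda\big)}{\int_U\exp\big(\Psi(\jet V(x);u',\ba^*(x))/\lambda\big)du'},
\qquad \ba^*(x)\in\operatorname*{arg\,min}_{a\in\Gamma}H(\jet V(x),a).
\end{equation}
On $S$, we let $\bt^*$ be the uniform density.
\item[(ii)] There are feedbacks $\bt_k$, equal to $\bt^*$ on $K_k$, such that $J(x,\bt_k)\to V(x)$ for every $x$. For every $x$ and every Borel $\ba:\R^d\to\Gamma$, some weak solution for $\bt^*$ with $X_0=x$ and $a_t=\ba(X_t)$ has expected reward at least $V(x)$.
\item[(iii)] Every feedback satisfies $J\le V$. If $V\in W^{2,d}_{\rm loc}$, in particular if $S=\emptyset$, then $J(\cdot,\bt^*)=V$.
\item[(iv)] If feedbacks $\bv_k$ satisfy $J(x,\bv_k)\to V(x)$ for one $x$, then $y\mapsto\KL(\bv_k(y)\|\bt^*(y))$ tends to zero locally in measure. In particular, a feedback that is optimal from one initial state equals $\bt^*$ almost everywhere.
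\end{enumerate}
\end{theorem}

We first record the structure of $F$. Let $\cM^+(N)$ and $\cM^-(N)$ be the maximum and the minimum of $\langle A',N\rangle$ over $\kappa I\le A'\le\kappa^{-1}I$. An operator is \emph{$\kappa$-elliptic} if its increment in any matrix direction $N$ lies between $\cM^-(N)$ and $\cM^+(N)$. From the definition of $H$,
\begin{gather}
\cM^-(N)-L|q|\le F(x,p+q,M+N)-F(x,p,M)\le\cM^+(N)+L|q|,\label{eq:F1}\\
|F(x,p,M)-F(y,p,M)|\le L|x-y|(1+|p|+|M|).\label{eq:F2}
\end{gather}
The entropy enters through the bound
\[
0\le D_M^2H[N,N]=\lambda^{-1}\operatorname{Var}_{\pi_{j,a}}\langle A,N\rangle\le L^2|N|^2/\lambda .
\]
It shows that, for fixed $j=(x,p,M)$, the concave $\kappa$-elliptic operator $F^0(N)=\min_a\{H(j,a)+\langle D_MH(j,a),N\rangle\}$ satisfies
\begin{equation}\label{eq:F3}
|F(x,p,M+N)-F^0(N)|\le L^2|N|^2/\lambda .
\end{equation}

By \eqref{eq:F1}, \eqref{eq:F2} and \cite[Theorem 8 and Lemma 5]{TZZ}, equation \eqref{eq:hjb} has a unique bounded viscosity solution $v$, and $Dv$ is bounded and uniformly H\"older continuous. These results of \cite{TZZ} do not require convexity. The next three lemmas concern $v$ and are proved in Appendices A--C. Unless stated otherwise, constants $C$ and $c$ may depend on all the data.

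\begin{lemma}\label{lem:flat}
There are $\alpha=\alpha(d,\kappa)\in(0,1)$ and $c_0=c_0(d,\kappa,L)\in(0,1)$ with the following property. Let $s,\mu>0$, and let $P$ be a polynomial of degree at most two with $\cF[P](x_0)=0$. Put $m_P=|D^2P|+\sup_{\Ba_{2s}(x_0)}|DP|$. If
\[
\sup_{\Ba_{2s}(x_0)}|v-P|\le\mu s^2\qquad\text{and}\qquad
s+\rho s^2+\frac\mu\lambda+\frac{s\,(1+(1+\rho)m_P)}{\mu}\le c_0,
\]
then $v\in C^{2,\alpha}(\Ba_s(x_0))$.
\end{lemma}

For $\xi\in\R^d$ and $\delta>0$, define the shifted sup- and inf-convolutions
\[
w^\pm(x)=\pm\max_{z\in\R^d}\big\{\pm v(x\pm\delta(z-\xi))-\tfrac\delta2|z|^2\big\}.
\]
They are bounded, have the same Lipschitz bound as $v$, and $\pm w^\pm+|x|^2/(2\delta)$ is convex. Each maximizer satisfies $|z|\le\|Dv\|_\infty$. Hence, uniformly in $x$,
\begin{equation}\label{eq:expand}
w^\pm=v\pm\tfrac\delta2\gamma_\xi+o(\delta),\qquad \gamma_\xi:=|Dv|^2-2\xi\cdot Dv .
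\end{equation}

\begin{lemma}\label{lem:conv}
For each $\xi$ there is $C$ such that $\pm\cF[w^\pm]\ge-C\delta$ a.e.\ for all small $\delta$. Here the derivatives are the pointwise ones given by Alexandrov's theorem.
\end{lemma}

\begin{lemma}\label{lem:third}
There is $\varepsilon=\varepsilon(d,\kappa)\in(0,1)$ such that the following holds for every $\bar x$ and all large $t$. Outside a set of measure at most $Ct^{-\varepsilon}$, each $x_0\in\Ba_{1/2}(\bar x)$ admits a quadratic polynomial $P$ with
\[
|D^2P|\le Ct,\qquad |(v-P)(x_0+y)|\le Ct|y|^3\quad\text{for }|y|<1/2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Until we know that $V=v$, we define $S$, $K_k$ and $\bt^*$ with $v$ in place of $V$. All minimizers $a_j$ are chosen in a Borel way.

\emph{Step 1: the singular set.} Suppose $v$ has a second-order Taylor polynomial $P$ at $x_0$. Then $\cF[P](x_0)=0$, and Lemma \ref{lem:flat} applies with $\mu=c_0\lambda/2$ and $s$ small. So $S$ is closed and $v\in C^{2,\alpha}_{\rm loc}(\R^d\setminus S)$.

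At a point $x_0$ given by Lemma \ref{lem:third}, take the same $\mu$ and $s=c/t$. Then $m_P\le Ct$ and $|v-P|\le8Cc\,s^2$ on $\Ba_{2s}(x_0)$. If $c$ is small, independently of $t$, Lemma \ref{lem:flat} gives $\operatorname{dist}(x_0,S)\ge s$. Thus the $s$-neighborhood of $S\cap\Ba_{1/4}(\bar x)$ has measure at most $Cs^\varepsilon$ for all small $s$. It follows that $\dim_{\mathcal H}S\le d-\varepsilon$. Formula \eqref{eq:gibbs} is Lemma \ref{lem:saddle}.

\emph{Step 2: smooth approximation.} We construct $\phi_k^\pm\in C_b^\infty$ such that
\begin{equation}\label{eq:approx}
\|\phi_k^\pm-v\|_\infty+\|\phi_k^\pm-v\|_{C^2(K_k)}\le\frac1k,\qquad \sup_{|x|\le k}\cN_x(e_k)\le\frac1k,
\end{equation}
where $e_k=\max\{-\cF[\phi_k^+],\ \cF[\phi_k^-],\ 0\}$.

Take $\xi=0$. For $x$ near $K_k$ and $\delta$ small, the point $y=x\pm\delta z$ in the definition of $w^\pm$ is the unique nearby solution of $y=x\pm\delta Dv(y)$. Consequently
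\[
Dw^\pm(x)=Dv(y),\qquad D^2w^\pm(x)=D^2v(y)(I\mp\delta D^2v(y))^{-1}.
\]
Hence $w^\pm\to v$ in $C^2$ near $K_k$, and uniformly on $\R^d$.

Fix a small $\delta$, and let $\phi^\pm$ be a mollification of $w^\pm$. Since $\pm D^2\phi^\pm\ge-I/\delta$, the functions $\pm\cF[\phi^\pm]$ are bounded below independently of the mollification radius. As this radius tends to zero, they converge a.e.\ to $\pm\cF[w^\pm]\ge-C\delta$. By (K2), we obtain \eqref{eq:approx} by choosing first $\delta$ and then the radius small.

\emph{Step 3: $V=v$.} For $\phi\in C_b^2$, It\^o's formula gives
\begin{equation}\label{eq:ito}
E\int_0^\infty e^{-\rho t}g(X_t,\theta_t)dt=\phi(x)+E\int_0^\infty e^{-\rho t}\big[\ell(\jet\phi(X_t),\theta_t,a_t)-\rho\phi(X_t)\big]dt .
\end{equation}
This holds in $[-\infty,\infty)$, under each $P\in\mathfrak P$ and for each weak solution.

Let $\theta\in\mathcal A(x)$ and $\phi=\phi_k^-$. The process $\eta_t=\sum_i\tilde\sigma_i^\top D^2\phi(X_t)\tilde\sigma_i$ is bounded and lies in $M_G^1(0,T)$ for every $T$. By Lemma \ref{lem:saddle}, the bracket in \eqref{eq:ito} is at most
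\[
e_k(X_t)+\tfrac12\langle a_t,\eta_t\rangle-\widetilde G[\eta_t].
\]
Taking the infimum over $P$ and using \eqref{eq:G}, we get $V(x)\le\phi_k^-(x)+\cN_x(e_k)$. Thus $V\le v$.

For the converse, put $\pi^k(x)=\pi_{\jet\phi_k^+(x)}$. This feedback lies between two positive constants. By Lemma \ref{lem:saddle} and Pinsker's inequality, it is uniformly continuous from $\R^d$ to $L^1(U)$. Mollifying in $x$ gives regular feedbacks with the same bounds that converge to $\pi^k$ in $L^1(U)$, uniformly in $x$. Since $\Psi(\jet\phi_k^+;\cdot,\cdot)$ is bounded, one of them, $\bv$, satisfies
\[
\ell(\jet\phi_k^+,\bv,a)-\rho\phi_k^+\ge-e_k-1/k\qquad\text{for all }a\in\Gamma .
\]
It generates an admissible control, so \eqref{eq:ito} gives $V(x)\ge\phi_k^+(x)-\cN_x(e_k)-1/(k\rho)$. Thus $V=v$, and (i) is proved.

\emph{Step 4: lower bounds for the Gibbs feedback.} Let $\bt_k=\bt^*$ on $K_k$ and $\bt_k=\pi^k$ elsewhere. By \eqref{eq:saddle} and \eqref{eq:approx},
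\[
\ell(\jet\phi_k^+,\bt_k,a)-\rho\phi_k^+\ge-e_k-C/k\qquad\text{for all }a\in\Gamma .
\]
Hence $\liminf_kJ(x,\bt_k)\ge V(x)$.

Now fix $\ba$ and take weak solutions for $(\bt_k,\ba)$. By (K1), a subsequence converges to a weak solution $X$ for $(\bt^*,\ba)$. Put $g^*(y)=g(y,\bt^*(y))$. For $N\ge0$ we have $g(\cdot,\bt_k)\le\max\{g^*,-N\}+C_N\mathbf 1_{K_k^c}$. By (K1) and (K2),
\[
V(x)\le E\int_0^\infty e^{-\rho t}\max\{g^*(X_t),-N\}dt .
\]
Letting $N\to\infty$ proves the second claim of (ii).

Suppose $V\in W^{2,d}_{\rm loc}$. We have $\ell(\jet V,\bt^*,a)\ge\rho V$ off the null set $S$. For any weak solution for $\bt^*$, let $\tau_R$ be the minimum of $R$ and the exit time from $\Ba_R(x)$. By (K3),
\[
V(x)\le E\Big[e^{-\rho\tau_R}V(X_{\tau_R})+\int_0^{\tau_R}e^{-\rho t}g^*(X_t)dt\Big].
\]
Since $V$ is bounded and $g^*$ is bounded above, letting $R\to\infty$ gives $J(x,\bt^*)\ge V(x)$.

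\emph{Step 5: upper bound and uniqueness.} Let $\bv$ be any feedback. Put $\ba_k=\ba^*$ on $K_k$, and let $\ba_k$ minimize $H(\jet\phi_k^-,\cdot)$ elsewhere. By \eqref{eq:saddle} and \eqref{eq:approx},
\[
\ell(\jet\phi_k^-,\bv,\ba_k)-\rho\phi_k^-\le e_k+C/k-\lambda\KL(\bv\|\bt^*)\mathbf 1_{K_k}.
\]
Apply \eqref{eq:ito} to a weak solution for $(\bv,\ba_k)$ and let $k\to\infty$. This gives $J(x,\bv)\le V(x)$, which completes (ii) and (iii).

Finally, suppose that $D=\{y\in\Ba_R(x):\KL(\bv(y)\|\bt^*(y))>\gamma\}$ has measure at least $2\beta$, where $\gamma,\beta>0$. Then $|D\cap K_k|\ge\beta$ for large $k$. The same argument and (K4) give $J(x,\bv)\le V(x)-\lambda\gamma c$, where $c>0$ does not depend on $\bv$. This proves (iv).
\end{proof}

\begin{remark}
In \eqref{eq:gibbs}, one covariance $\ba^*(x)$ serves for all actions. It minimizes the log-partition function $H$. In one dimension it is determined by the sign of $V''$ wherever $V''\ne0$, which is the rule found in \cite{LFF}.
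\end{remark}

\section{The Scalar Uncertainty Case and Related Cases}

The singular set disappears if either the environment or the agent affects only the size of the noise.

\begin{proposition}\label{prop:scalar}
Let Assumption \ref{ass} and one of the following conditions hold:
\begin{enumerate}
\item[(a)] $\Gamma=\{t\Sigma:\underline\sigma^2\le t\le\overline\sigma^2\}$ for a positive definite $\Sigma$ and $0<\underline\sigma\le\overline\sigma$;
\item[(b)] $\sigma(x,u)=s(x,u)\sigma(x,u_0)$ for a scalar function $s$ and some $u_0\in U$;
\item[(c)] $d\le2$.
\end{enumerate}
Then, for all $\lambda,\rho>0$, we have $S=\emptyset$, $D^2V$ is bounded, and $J(\cdot,\bt^*)=V$. In case (b), the feedback $\bt^*$ is regular, the control it generates attains the supremum in \eqref{eq:V}, and
\begin{equation}\label{eq:scalar}
\bt^*(u;x)\propto\exp\Big(\frac1\lambda\big\{r(x,u)+b(x,u)\cdot DV(x)+\widetilde G[\sigma(x,u)^\top D^2V(x)\sigma(x,u)]\big\}\Big).
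\end{equation}
\end{proposition}

\begin{proof}
We use the following Schauder theorem. Let $\hat F(x,M)$ be uniformly elliptic, with $\hat F(\cdot,0)$ bounded and
\[
|\hat F(x,M)-\hat F(y,M)|\le C|x-y|^\beta(1+|M|)
\]
for some $\beta>0$. If $\hat F$ is convex or concave in $M$, or if $d\le2$, then every bounded viscosity solution of $\hat F(x,D^2v)=0$ in $\R^d$ has a bounded and H\"older continuous Hessian \cite[Theorems 6.6 and 8.1]{CC}, \cite{Nir}.

Since $V\in C^1$, it is a viscosity solution for the frozen operator $F_V(x,M)=F(x,DV(x),M)-\rho V(x)$. This operator satisfies the H\"older condition above, which settles (c).

In case (a), for $\theta$ of finite entropy put
\[
A_\theta=\int_U A(x,u,\Sigma)\theta\,du,\qquad f_\theta=g(x,\theta)+\tilde b(x,\theta)\cdot DV-\rho V .
\]
By Lemma \ref{lem:saddle}, $F_V=\sup_\theta\min_t t\,(\langle A_\theta,M\rangle+f_\theta/t)$. Define
\[
\hat F(x,M)=\sup_\theta\Big\{\langle A_\theta(x),M\rangle+\min_{\underline\sigma^2\le t\le\overline\sigma^2}\frac{f_\theta(x)}{t}\Big\}.
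\]
The functions $z\mapsto\min\{\underline\sigma^2z,\overline\sigma^2z\}$ and $z\mapsto\max\{\underline\sigma^2z,\overline\sigma^2z\}$ are continuous and increasing. Therefore
\[
\min\{\underline\sigma^2\hat F,\overline\sigma^2\hat F\}\le F_V\le\max\{\underline\sigma^2\hat F,\overline\sigma^2\hat F\}.
\]
Thus $\hat F$ and $F_V$ have the same sign and the same viscosity solutions. The operator $\hat F$ is convex and uniformly elliptic. It satisfies the H\"older condition because the entropy term does not depend on $x$. The Schauder theorem applies.

In case (b), write $\sigma_0=\sigma(\cdot,u_0)$. The function $s^2=|\sigma|^2/|\sigma_0|^2$ lies between two positive constants and is Lipschitz in $x$. Put
\[
h(x,p,z)=\lambda\ln\int_U e^{(r+b\cdot p+s^2z)/\lambda}du,
\]
so that $\partial_zh\ge\inf s^2>0$. Then $F(x,p,M)=h(x,p,\widetilde G[\sigma_0^\top M\sigma_0])$. Let $z(x)$ solve $h(x,DV(x),z(x))=\rho V(x)$. It is bounded and H\"older continuous, and $V$ solves the concave equation $\widetilde G[\sigma_0^\top D^2V\sigma_0]=z(x)$. So $D^2V$ is bounded and continuous, and hence $z$ is Lipschitz. The Gibbs density is proportional to $e^{(r+b\cdot DV+s^2z)/\lambda}$, which is \eqref{eq:scalar} and is regular.

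In all three cases Theorem \ref{thm}(iii) gives $J(\cdot,\bt^*)=V$. In case (b), each $P\in\mathfrak P$ turns the solution of \eqref{eq:sde} into a weak solution, so the generated control attains $V$.
\end{proof}

For $d=n=1$, condition (b) holds automatically and \eqref{eq:scalar} is formula (11) of \cite{LFF}. Under Assumption \ref{ass}, Theorem 1 of that paper thus holds with $v=V$ and yields an optimal control in its own strong formulation. Case (a) rests on the convexity of the sublevel sets of $F_V$. For Evans--Krylov estimates under such quasiconvexity conditions, see \cite{Goffi}.

\section{Exploration Weight and Its Impact on Regularity}

By \eqref{eq:F3}, a larger exploration weight makes the equation closer to a concave one at a given scale. We now determine how much exploration removes all singularities.

\begin{proposition}\label{prop:threshold}
\begin{enumerate}
\item[(i)] There is $C_*=C_*(d,\kappa,L)$ such that, under Assumption \ref{ass},
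\[
\lambda\min\{\rho,\sqrt\rho\}\ge C_*\quad\Longrightarrow\quad S=\emptyset\ \text{ and }\ J(\cdot,\bt^*)=V .
\]
\item[(ii)] For every $d\ge4$ there are a cube $U$, a covariance set $\Gamma$, a smooth $\sigma(u)$ with $\sigma\sigma^\top=I$, and $c_*>0$ with the following property. Let $b=0$, $\rho\ge1$ and $0<\lambda\sqrt\rho\le c_*$. Then, for some reward $r(x)$ whose supremum norm and Lipschitz constant are at most one, $V\in C^{1,1}$ and $S\neq\emptyset$.
\end{enumerate}
\end{proposition}

In (ii), Assumption \ref{ass} holds with $\kappa$ and $L$ independent of $\lambda$, $\rho$ and $r$. Hence, for $\rho\ge1$, the condition in (i) cannot be improved by more than a constant factor. The proof of (ii) uses the next lemma, which is proved in Appendix D.

\begin{lemma}\label{lem:embed}
Let $F_0$ be a smooth uniformly elliptic operator on $\Sy^d$. Let $\mathcal Z\subset\{F_0=0\}$ be a nonempty compact set of positive definite matrices of norm less than one. Put $U=[-\pi,\pi]^m$ with $m=d(d+1)/2$. There are $n$, a smooth $\sigma:U\to\R^{d\times n}$ with $\sigma\sigma^\top=I$, a compact convex set $\Gamma$ of positive definite matrices, and $\lambda_0>0$ such that
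\[
F_1(M):=\min_{a\in\Gamma}\lambda_0\ln\int_U\exp\Big(\frac{\langle\sigma(u)a\sigma(u)^\top,M\rangle}{2\lambda_0}\Big)du=1\qquad\text{for all }M\in\mathcal Z .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
(i) Here constants depend only on $d,\kappa,L$. Fix $x_0$ and put $h_0=F(x_0,0,0)=\max_\theta g(x_0,\theta)$. For every $\theta$ we have
\[
g(y,\theta)\le h_0+L\min\{2,|y-x_0|\},
\]
and for the maximizing $\theta$ we have $g(y,\theta)\ge h_0-L\min\{2,|y-x_0|\}$. Every nondegenerate process starting at $x$ satisfies
\[
E\min\{2,|X_t-x_0|\}\le C\min\{1,|x-x_0|+\sqrt t\}.
\]
Constant controls are admissible, so \eqref{eq:V} gives
\[
|\rho V(x)-h_0|\le C\min\{1,|x-x_0|+\rho^{-1/2}\}.
\]
Let $\varrho=\min\{1,\rho^{-1/2}\}$, $s=c_0\varrho/6$ and $P\equiv h_0/\rho$. Then $\cF[P](x_0)=0$ and $m_P=0$. On $\Ba_{2s}(x_0)$,
\[
|V-P|\le C\varrho/\rho\le\mu s^2,\qquad \mu:=\frac{C_1}{\rho\varrho}=\frac{C_1}{\min\{\rho,\sqrt\rho\}},
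\]
for a suitable $C_1\ge1$. Since $\rho\varrho^2\le1$, each of $s$, $\rho s^2$ and $s/\mu$ is at most $c_0/6$. Thus Lemma \ref{lem:flat} applies as soon as $\mu/\lambda\le c_0/2$. Take $C_*=2C_1/c_0$ and use Theorem \ref{thm}(iii).

(ii) By Kim \cite[Theorem 1.2]{Kim}, there are a smooth uniformly elliptic $F_0$ and a viscosity solution $w$ of $F_0(D^2w)=0$ in $\R^4$ such that $Dw$ is Lipschitz, $w$ is smooth away from the origin, and $w$ is not twice differentiable at the origin. This is a recent preprint. For $d\ge12$, the published example of \cite{NV} can be used in the same way.

Add a large multiple of $|x|^2$ to $w$, multiply by a small constant, and change $F_0$ accordingly. Then the closure $\mathcal Z$ of $\{D^2w(x):0<|x|\le1\}$ satisfies the hypotheses of Lemma \ref{lem:embed}. Take $U,\sigma,\Gamma,\lambda_0,F_1$ from that lemma.

Let $V_0$ be the product of $w$ with a smooth compactly supported cutoff equal to one on $\Ba_1(0)$. Put $r_0=V_0-F_1(D^2V_0)$. On the punctured unit ball we have $r_0=V_0-1$, and elsewhere $V_0$ is smooth. So $r_0$ extends to a bounded Lipschitz function. Define
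\[
\hat V(x)=\frac{\lambda}{\lambda_0\rho}V_0(\sqrt\rho\,x),\qquad r(x)=\frac\lambda{\lambda_0}r_0(\sqrt\rho\,x).
\]
For these data, $F(x,p,M)=r(x)+(\lambda/\lambda_0)F_1(\lambda_0M/\lambda)$. Hence $\hat V$ solves \eqref{eq:hjb} away from the origin. As $\hat V\in W^{2,\infty}$, it is a viscosity solution everywhere \cite{Lions}. By Theorem \ref{thm}(i), $V=\hat V$, and therefore $0\in S$. Moreover, $|r|\le C\lambda$ and the Lipschitz constant of $r$ is at most $C\lambda\sqrt\rho$. Both are at most one if $\rho\ge1$ and $\lambda\sqrt\rho\le c_*:=1/C$.

For $d>4$, replace $\sigma$ by $\sigma\oplus I_{d-4}$ and each $a\in\Gamma$ by $a\oplus I_{d-4}$. Let $r$ and $\hat V$ be independent of the new coordinates.
\end{proof}

In this example the action only rotates the noise. If $\Gamma$ were replaced by $\{I\}$, the state would be a Brownian motion under every policy and $V$ would be $C^2$. The singularity is therefore caused by the Knightian uncertainty.

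\section{Conclusion}

For bounded, state-Lipschitz, uniformly elliptic models with an action set of finite volume, the Gibbs formula is valid under arbitrary covariance uncertainty outside a closed set of dimension less than $d$. It identifies the only possible optimal feedback. The exceptional set is empty under scalar uncertainty or sufficient exploration, and it can be nonempty otherwise.

Three questions are not settled here.
\begin{itemize}
\item When $V\notin W^{2,d}_{\rm loc}$, Theorem \ref{thm}(ii) does not show that \emph{every} weak solution for $\bt^*$ earns at least $V$.
\item Our singular example needs $d\ge4$, and it matches the threshold only for $\rho\ge1$.
\item Unbounded and degenerate coefficients are not covered.
\end{itemize}

\section*{Appendix A: Proof of Lemma \ref{lem:flat}}

Let $\mathcal C_\delta$ be the class of continuous operators $\mathsf E(y,z,q,N)$, $y\in\Ba_2(0)$, that are $\kappa$-elliptic in $N$, vanish at $(0,0,0,0)$, and satisfy two conditions:
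\begin{enumerate}
\item[(1)] $|\mathsf E(y,z,q,N)-\mathsf E(y',z',q',N)|\le\delta\{|y-y'|(1+|q|+|N|)+|z-z'|+|q-q'|\}$;
\item[(2)] for each $(y,z,q,N)$ there is a concave $\kappa$-elliptic $\mathsf E^0$ with $|\mathsf E(y,z,q,N+N')-\mathsf E^0(N')|\le\delta|N'|^2$ for all $N'$.
\end{enumerate}
Write $\mathsf E[w](y)=\mathsf E(y,w,Dw,D^2w)$. Let $\mathcal S_\delta$ be the set of $w$ with $|w|\le1$ on $\Ba_2(0)$ that solve $\mathsf E[w]=0$ in the viscosity sense for some $\mathsf E\in\mathcal C_\delta$.

The function $w(y)=(v-P)(x_0+sy)/(\mu s^2)$ solves the equation with
\[
\mathsf E(y,z,q,N)=\mu^{-1}\big\{F(x,DP(x)+\mu sq,D^2P+\mu N)-\rho(P(x)+\mu s^2z)\big\},\qquad x=x_0+sy .
\]
By \eqref{eq:F1}--\eqref{eq:F3} and the hypotheses, $w\in\mathcal S_\delta$ with $\delta=2L^2c_0$. It suffices to find $\delta_0(d,\kappa)>0$ such that $\mathcal S_{\delta_0}\subset C^{2,\alpha}(\Ba_1(0))$.

By the Evans--Krylov theorem \cite[Theorem 6.6]{CC}, there are $\bar\alpha\in(0,1)$ and $C_0\ge1$, depending on $d$ and $\kappa$, with the following property. If $\mathsf E^0$ is concave and $\kappa$-elliptic, $\mathsf E^0(0)=0$, and $\mathsf E^0(D^2w)=0$ with $|w|\le1$ in $\Ba_2(0)$, then $\|w\|_{C^{2,\bar\alpha}(\Ba_{3/2}(0))}\le C_0$. Put $\alpha=\bar\alpha/2$. Fix $\eta\in(0,1/4)$ with $C_0(2\eta)^{2+\bar\alpha}<\eta^{2+\alpha}$, to be taken smaller below in terms of $d$ and $C_0$.

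\emph{Claim.} If $\delta$ is small, $w\in\mathcal S_\delta$ with operator $\mathsf E$, and $|y_0|\le1$, then there is a quadratic polynomial $Q$ with coefficients bounded by $C(d)C_0$ such that
\[
\mathsf E[Q](y_0)=0,\qquad |w-Q|\le\eta^{2+\alpha}\quad\text{on }\Ba_{2\eta}(y_0).
\]

Suppose not, and take counterexamples $w_k,\mathsf E_k,y_k$ with $\delta_k\to0$. By (1), $|\mathsf E_k(y,z,q,0)|\le\delta_k(3+|q|)$ for $|z|\le1$. The Krylov--Safonov estimate therefore gives a locally uniform limit $w_\infty$ along a subsequence. By (1) and (2), along a further subsequence $\mathsf E_k$ converges locally uniformly to a concave $\kappa$-elliptic operator $\mathsf E^0(N)$ with $\mathsf E^0(0)=0$. By stability of viscosity solutions, $\mathsf E^0(D^2w_\infty)=0$.

Let $Q_k$ be the second-order Taylor polynomial of $w_\infty$ at $y_k$, plus $t_k|y-y_k|^2$. By ellipticity we can choose $t_k$ so that $\mathsf E_k[Q_k](y_k)=0$, and then $t_k\to0$. For large $k$, $Q_k$ has all the required properties. This contradiction proves the claim.

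Now put $\tilde w(y)=\eta^{-2-\alpha}(w-Q)(y_0+\eta y)$. Then $|\tilde w|\le1$ on $\Ba_2(0)$, and $\tilde w$ solves the equation with
\[
\tilde{\mathsf E}(y,z,q,N)=\eta^{-\alpha}\mathsf E\big(x,\,Q(x)+\eta^{2+\alpha}z,\,DQ(x)+\eta^{1+\alpha}q,\,D^2Q+\eta^\alpha N\big),\qquad x=y_0+\eta y .
\]
This operator is $\kappa$-elliptic and vanishes at the origin. It satisfies (2) with constant $\delta\eta^\alpha$, and (1) with constant $C(d)C_0\eta^{1-\alpha}\delta$. For small $\eta$, it follows that $\tilde w\in\mathcal S_\delta$.

We can therefore iterate the claim, with center $0$ from the second step on. The sums of the rescaled polynomials converge geometrically to a quadratic polynomial $Q_{y_0}$ with $|w(y)-Q_{y_0}(y)|\le C|y-y_0|^{2+\alpha}$. The constant and the coefficients are bounded uniformly in $|y_0|\le1$. Hence $w\in C^{2,\alpha}(\Ba_1(0))$. \hfill$\square$

\section*{Appendix B: Proof of Lemma \ref{lem:conv}}

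Let $w^+$ have a second-order expansion at $x$, with gradient $p$ and Hessian $M$. Let $z$ be a maximizer and $y=x+\delta(z-\xi)$. The definition of $w^+$ gives
\[
v(y')\le w^+(x')+\frac{|y'-x'+\delta\xi|^2}{2\delta}\qquad\text{for all }x',y',
\]
with equality at $(x,y)$. Differentiating in $x'$ gives $p=z$. In particular, $|p|\le C$ and $|y-x|+|v(y)-w^+(x)|\le C\delta$.

For a symmetric matrix $T$, take $y'=y+h$ and $x'=x+Th$. Expanding, we get
\[
v(y+h)\le v(y)+p\cdot h+\tfrac12h^\top M_Th+o(|h|^2),\qquad M_T=TMT+\delta^{-1}(I-T)^2 .
\]
Hence $F(y,p,M_T)\ge\rho v(y)$.

Let $e$ be a unit eigenvector of $M$ whose eigenvalue $\nu$ satisfies $|\nu|\ge|M|/\sqrt d$. For $0<\tau\le1/\delta$, choose $T=I-\tau\delta\operatorname{sgn}(\nu)ee^\top$. Then
\[
M_T\le M+(\tau^2\delta-\tau\delta|\nu|)ee^\top .
\]
By \eqref{eq:F1} and \eqref{eq:F2},
\[
0\le\cF[w^+](x)+C\delta(1+|M|)-\kappa\tau\delta|M|/\sqrt d+\kappa^{-1}\tau^2\delta ,
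\]
where $C$ does not depend on $\tau$. Taking $\tau=C\sqrt d/\kappa$ cancels the terms in $|M|$ and proves the bound for $w^+$.

For $w^-$, apply the same argument to $-v$ and $-\xi$. The operator $-F(x,-p,-M)$ also satisfies \eqref{eq:F1} and \eqref{eq:F2}. \hfill$\square$

\section*{Appendix C: Proof of Lemma \ref{lem:third}}

Fix $\xi$ and put $\zeta_\delta=(w^+-w^-)/\delta$. This function is Lipschitz and semiconvex, and by \eqref{eq:expand} it converges uniformly to $\gamma_\xi$. Subtracting the two inequalities of Lemma \ref{lem:conv} and using \eqref{eq:F1} gives
\[
\cM^+(D^2\zeta_\delta)+L|D\zeta_\delta|\ge-C\qquad\text{a.e.}
\]
Therefore
\[
\cM^+(D^2e^{\zeta_\delta})\ge e^{\zeta_\delta}\big(\cM^+(D^2\zeta_\delta)+\kappa|D\zeta_\delta|^2\big)\ge-C\qquad\text{a.e.},
\]
with $C$ independent of $\delta$. Since $e^{\zeta_\delta}$ is semiconvex, Jensen's lemma \cite[Lemma A.3]{CIL} shows that this holds in the viscosity sense. Passing to the limit, $h=e^{\gamma_\xi}+C|x-\bar x|^2$ satisfies $\cM^+(D^2h)\ge0$ for a suitable $C$.

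We apply the $W^{2,\varepsilon}$ estimate \cite[Proposition 3.1]{ASS}, \cite[Lemma 7.8]{CC} to this bounded subsolution in $\Ba_1(\bar x)$. It gives $\varepsilon=\varepsilon(d,\kappa)$ such that, for large $t$, every $x_0\in\Ba_{1/2}(\bar x)$ outside a set of measure $Ct^{-\varepsilon}$ admits a vector $l$ with
\[
h(x_0+y)\le h(x_0)+l\cdot y+t|y|^2\qquad(|y|<1/2).
\]
By concavity of the logarithm, $\gamma_\xi$ satisfies an inequality of the same form with $Ct$ in place of $t$.

Use this for the vertices $\xi_0,\dots,\xi_d$ of a fixed simplex that contains the ball of radius $\|Dv\|_\infty+1$ about the origin. Let $x_0$ lie outside the $d+1$ exceptional sets. Put $R(y)=Dv(x_0+y)-Dv(x_0)$ and $q_i=Dv(x_0)-\xi_i$. Since
\[
\gamma_{\xi_i}(x_0+y)-\gamma_{\xi_i}(x_0)=2q_i\cdot R(y)+|R(y)|^2,
\]
there are vectors $l_i$ such that
\begin{equation}\label{eq:onesided}
q_i\cdot R(y)-l_i\cdot y\le Ct|y|^2,\qquad i=0,\dots,d .
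\end{equation}
The barycentric coordinates $\beta_i$ of $Dv(x_0)$ satisfy $\beta_i\ge c>0$ and $\sum\beta_iq_i=0$. Summing \eqref{eq:onesided} with these weights and letting $y\to0$ gives $\sum\beta_il_i=0$. So the weighted sum of the left sides of \eqref{eq:onesided} vanishes, and each of them is also at least $-Ct|y|^2$.

The vectors $q_i-q_0=\xi_0-\xi_i$, $1\le i\le d$, form a fixed basis. Hence there is a matrix $M$ with $|R(y)-My|\le Ct|y|^2$ for $|y|<1/2$. As $R$ is bounded, $|M|\le Ct$. Integrating along segments proves the lemma with
\[
P(x_0+y)=v(x_0)+Dv(x_0)\cdot y+\tfrac12y^\top My . \tag*{$\square$}
\]

\section*{Appendix D: Proof of Lemma \ref{lem:embed}}

Identify $\Sy^d$ isometrically with $\R^m$, and regard $U$ as a torus with convolution $*$. All constants below are uniform in $M,Z\in\mathcal Z$. For each $Z$ we construct a covariance $a_Z$ and a density $\theta_Z$ that form a saddle point at the Hessian $Z$.

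\emph{Step 1: a separating family of matrices.} For $|N|\le2$, put
\[
Y^0_Z(N)=\int_0^1DF_0(Z+t(N-Z))dt+\tau(N-Z),
\]
where $\tau>0$ is so small that these matrices are uniformly positive definite. Since $F_0(M)=F_0(Z)$, we have $\langle Y_Z^0(M),M-Z\rangle=\tau|M-Z|^2$.

Let $\chi$ be a smooth periodic map into $\{|N|\le2\}$ that is the identity on the unit ball. Define
\[
Y_Z(u)=\frac{Y_Z^0(\chi(u))}{\langle Y_Z^0(\chi(u)),Z\rangle}.
\]
These functions are bounded in $C^2$, and for some $c>0$,
\[
Y_Z\ge2cI,\qquad\langle Y_Z,Z\rangle\equiv1,\qquad\langle Y_Z(M),M-Z\rangle\ge2c|M-Z|^2 .
\]
Moreover, $Y_Z(Z)$ is a bounded multiple of $DF_0(Z)$. Taylor's formula gives
\begin{equation}\label{eq:tangent}
|\langle Y_Z(Z),M-Z\rangle|\le C|M-Z|^2 .
\end{equation}

\emph{Step 2: averaging over actions.} Let $q$ be the density proportional to $\exp(\beta\sum_i\cos u_i)$, and put $\theta_Z=q(\cdot-Z)$. Let $e(u)$ be the column vector formed by an orthonormal basis of the real trigonometric polynomials of degree at most $k\ge1$ in each variable. Then $|e(u)|^2=e_0$ is constant, and
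\[
f(u-u')=(e(u)\cdot e(u'))^2/e_0
\]
is a Fej\'er kernel with integral one. For large $\beta$ and $k$, the function $q*f*Y_Z-Y_Z$ is uniformly small in $C^1$. Put
\[
W_Z(u)=Y_Z(u)+Y_Z(Z)-(q*f*Y_Z)(Z).
\]
Then $q*f*W_Z-Y_Z$ vanishes at $Z$ and has a small gradient. We can therefore fix $\beta$ and $k$ so that
\begin{equation}\label{eq:W}
W_Z\ge cI,\qquad\langle W_Z,Z\rangle\equiv1,\qquad\langle(q*f*W_Z)(M),M-Z\rangle\ge c|M-Z|^2 .
\end{equation}

Define $\Phi_Z=f*W_Z+\lambda_0(\ln\theta_Z)Y_Z(Z)$. Then
\begin{equation}\label{eq:exact}
\langle\Phi_Z(u),Z\rangle=1+\lambda_0\ln\theta_Z(u).
\end{equation}
Since $q$ is even, \eqref{eq:exact} gives
\begin{align*}
\int_U\big(\langle\Phi_Z,M\rangle-\lambda_0\ln\theta_M\big)\theta_M\,du
={}&1+\langle(q*f*W_Z)(M),M-Z\rangle-\lambda_0\KL(\theta_M\|\theta_Z)\\
&+\lambda_0\langle Y_Z(Z),M-Z\rangle\int_U\theta_M\ln\theta_Z\,du .
\end{align*}
The relative entropy is a smooth nonnegative function of $(M,Z)$ that vanishes for $M=Z$, so it is at most $C|M-Z|^2$. By \eqref{eq:tangent} and \eqref{eq:W}, for small $\lambda_0$,
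\begin{equation}\label{eq:lower}
\int_U\big(\langle\Phi_Z,M\rangle-\lambda_0\ln\theta_M\big)\theta_M\,du\ge1+(c-C\lambda_0)|M-Z|^2\ge1 .
\end{equation}

\emph{Step 3: realization by a covariance.} We use the Fej\'er kernel to factor $\Phi_Z$, a device familiar from the theory of positive trigonometric polynomials \cite{Dri}. The function $\ln\theta_Z$ is a trigonometric polynomial of degree one, and the corresponding Fourier coefficients of $f$ are nonzero. Hence $\ln\theta_Z=f*h_Z$ with $h_Z$ uniformly bounded. It follows that $\Phi_Z=f*\Lambda_Z$, where
\[
\Lambda_Z=W_Z+\lambda_0h_ZY_Z(Z)\ge\tfrac c2I
\]
after decreasing $\lambda_0$. Set
\[
\sigma(u)=e_0^{-1/2}\,e(u)^\top\otimes I_d,\qquad a_Z=2\int_Ue(u')e(u')^\top\otimes\Lambda_Z(u')\,du' .
\]
Then $\sigma\sigma^\top=I$ and $\frac12\sigma a_Z\sigma^\top=f*\Lambda_Z=\Phi_Z$. By orthonormality, $cI\le a_Z\le CI$.

Let $\Gamma$ be the closed convex hull of the matrices $a_Z$. Taking $a=a_M$ and using \eqref{eq:exact} gives $F_1(M)\le1$. The left side of \eqref{eq:lower} is an affine function of $a_Z$, so the lower bound $1$ extends to all $a\in\Gamma$. By \eqref{eq:ell} with $\theta=\theta_M$, we get $F_1(M)\ge1$. \hfill$\square$

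\end{document}
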